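\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\bd}{\boldsymbol{\delta}}

\title{Convergence of Nash Equilibria to Mean Field Control Games:\\
A Sharp Condition on the Number and Size of the Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Mean Field Control Game (MFCG) is meant to describe the competition between $M$ groups of $N$ cooperating agents when $M$ and $N$ are both large. We determine when it does. We consider discounted games with finite state and action spaces, Lipschitz data and transition probabilities bounded below, in which each group observes the history of its own agents and of the global distribution. Limits of Nash equilibria are weak solutions of the time-dependent MFCG in all such models if and only if $\log N/\log M\to0$. The condition is the same for exact and for approximate equilibria. The reason is that a deviation by one group stays invisible in the global distribution for $k$ steps when $N^k/M\to0$, whatever the strategies. This exponent is sharp, because the groups can amplify a deviation by feeding their own sampling noise back into the global distribution. For the two-state numerical example of \cite{source}, we find all limit costs of approximate equilibria when $\log M/\log N$ tends to a non-integer $\tau>1$. They form an interval of length $9\cdot2^{-\lceil\tau\rceil}$.
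\end{abstract}

\section{Introduction}

\subsection{Background}

Mean field games \cite{LL07} describe many competing agents, and mean field control describes many cooperating agents. Mean field control games (MFCG), introduced in \cite{andrea22}, combine the two. There are $M$ groups of $N$ agents, each group minimizes the average cost of its members, and $M$ and $N$ tend to infinity. In the limit problem a group controls its \emph{local} distribution and takes the \emph{global} distribution as given. This is the premise of the three-timescale Q-learning algorithm analyzed in \cite{source}, and of its deep and actor-critic successors \cite{PW25,FLZ25}.

One wants to know whether the solution that these algorithms aim at predicts the outcome of the finite game. This question has two directions. The first is that an MFCG solution gives an approximate Nash equilibrium, which is shown for a linear-quadratic example in \cite{andrea22}. Results of this type for a fixed number of groups can be found in \cite{SKM23,SSL24}. The second direction, known as the convergence problem, asks whether \emph{all} equilibria of the finite game are close to MFCG solutions. We know of no earlier answer for groups that react to what they observe.

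For mean field games with nondegenerate idiosyncratic noise, convergence of closed-loop equilibria is proved in \cite{CDLL19,Lacker20}. It can fail when a deviation can be recognized and punished, as in the examples of \cite{DGG19,CR20}. In economics, the corresponding positive results are the anti-folk theorems \cite{Green80,Sabourian90,FLP98,PRU14,SW26}. They require noise that hides the action of a player. In an MFCG the player is a group, whose noise vanishes as $N\to\infty$. Likelihood ratios between two of its actions can be exponentially large in $N$, so bounds based on them apply directly only when $N$ is at most of order $\log M$.

A simple computation suggests a threshold. One group moves the global distribution by $1/M$, and the sampling noise in that distribution has size $1/\sqrt{MN}$. A deviation should therefore be invisible when $N\ll M$. We show that this is wrong, and that the correct condition is $\log N\ll\log M$. The computation overlooks the local distributions. Each group knows its own share of the noise, and can report it through the global distribution, magnified by almost $\sqrt N$, at a vanishing cost. The noise in the reports can be reported in turn. A group that has deviated cannot keep up, since it would need more than $N$ agents to send its report.

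We work with Lipschitz data and transition probabilities bounded below, as in \cite{source}. Strategies may use the whole history of the group and of the global distribution. The results are as follows.
\begin{enumerate}
\item A deviation changes the law of the global distributions up to time $k$ by at most $C^k\sqrt{N^k/M}$ in total variation (Theorem~\ref{th:influence}).
\item If $\log N/\log M\to0$, all limits of approximate equilibria are weak MFCG solutions (Theorem~\ref{th:limit}). No convexity, monotonicity or smallness is needed.
\item If $M\le N^\tau$ with $\tau<k$, $k\ge2$, and actions affect transitions, the groups can detect at time $k$ a deviation made at time $0$ (Theorem~\ref{th:enforce}). Approximate equilibria then fail to converge even in convex, strictly monotone models, provided the population is able to punish a group (Corollary~\ref{cor:fail}).
\item If $M$ is bounded by a power of $N$, exact Nash equilibria fail to converge in a four-state model with a nonconvex local cost and a discount factor close enough to one (Theorem~\ref{th:exact}).
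\item In the example of \cite{source} the upper and lower bounds match. The set of limit costs of approximate equilibria jumps at $M=N^2,N^3,\dots$ (Theorem~\ref{th:stairs}).
\end{enumerate}

Several tools come from earlier work. Our coupling uses the extraction of a Bernoulli part from a lattice variable \cite{McDonald79}. The notion of weak solution, and the comparison with a player who does not affect the population, follow \cite{Lacker20}. Repeatedly transmitting amplified noise is the idea of the feedback code of \cite{SK66}, interpreted as the stabilization of an unstable system in \cite{Elia04}. Punishments triggered by a noisy aggregate go back to \cite{GP84}, and \cite{AK16} shows that unverifiable reports can help a cartel monitor its members.

\subsection{Structure of the Paper}

Section~\ref{sec:model} defines the finite game and the MFCG, and states the main theorem. Section~\ref{sec:influence} bounds the influence of a single group. Section~\ref{sec:conv} proves convergence, and Section~\ref{sec:nonconv} proves non-convergence, first for approximate and then for exact equilibria. Section~\ref{sec:example} treats the two-state example. The proof of one lemma is deferred to Appendix~\ref{app}.

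\section{Model and MFCG Formulation}\label{sec:model}

\subsection{Model and Notations}

Let $\X$ and $\A$ be finite state and action spaces, with $|\X|\ge2$. We write $\mathcal P(E)$ for the probability measures on $E$, and $\bd(x)\in\mathbb Z^{\X}$ for the unit vector at $x$. A \emph{model} consists of a transition kernel $p(x'|x,a,\mu,\nu)$, a cost $f(x,a,\mu,\nu)$, a discount factor $\gamma\in(0,1)$ and an initial law $\mu_0$. Here $\mu\in\mathcal P(\X)$ is the global distribution and $\nu\in\mathcal P(\X)$ is the local one.

\begin{assumption}\label{as:main}
The functions $f$ and $p$ are Lipschitz in $(\mu,\nu)$, and $c:=\min p(x'|x,a,\mu,\nu)>0$.
\end{assumption}

This is implied by the assumptions of \cite{source}. Note that $c\le1/|\X|\le1/2$.

Let $\mathcal Q=\mathcal P(\X\times\A)$. For $q\in\mathcal Q$ with state marginal $q^{\X}$, set
\[
F(q,\mu)=\sum_{x,a}q(x,a)f(x,a,\mu,q^{\X}),\qquad
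G(q,\mu)=\sum_{x,a}q(x,a)\,p(\cdot|x,a,\mu,q^{\X}).
\]
A \emph{policy} is a map $\pi:\X\to\mathcal P(\A)$, and $(\nu\otimes\pi)(x,a)=\nu(x)\pi(a|x)$. A \emph{flow} is a sequence $\mu=(\mu_n)_{n\ge0}$ in $\mathcal P(\X)$. For a flow $\mu$ and a sequence $q\in\mathcal Q^{\mathbb N}$, let
\[
J(q,\mu)=\sum_{n\ge0}\gamma^nF(q_n,\mu_n).
\]
Sequence spaces carry the product topology. They are compact, and $J$ is continuous.

\subsection{The Finite Game}

Agent $j\le N$ of group $i\le M$ has state $X^{ij}_n$ and takes action $A^{ij}_n$ at time $n$. The initial states are independent with law $\mu_0$. The local and global distributions are
\[
\nu^i_n=\frac1N\sum_j\bd(X^{ij}_n),\qquad \bar\mu_n=\frac1M\sum_i\nu^i_n .
\]
A \emph{strategy} of group $i$ selects the actions of its $N$ agents at time $n$, possibly at random. It may use their states up to time $n$, their past actions, and $\bar\mu_0,\dots,\bar\mu_n$. A group does not see the local distributions of the others, and different groups randomize independently. Given the past and the actions, the agents move independently, with $X^{ij}_{n+1}\sim p(\cdot|X^{ij}_n,A^{ij}_n,\bar\mu_n,\nu^i_n)$.

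Let $q^i_n\in\mathcal Q$ be the empirical state-action distribution of group $i$. The cost of this group is $J^i=\E J(q^i,\bar\mu)$. A strategy profile is an \emph{$\varepsilon$-Nash equilibrium} if no group can lower its cost by more than $\varepsilon$ by changing its strategy. It is \emph{exact} if $\varepsilon=0$.

Limits are taken along a sequence of sizes with $M\to\infty$ and $N\to\infty$. By \emph{approximate equilibria} we mean $\varepsilon$-Nash equilibria with $\varepsilon\to0$ along the sequence. They exist, by Nash's theorem applied to the game truncated at a large time. A \emph{limit point} is a limit in law, along a subsequence, of the random measures
\[
m^{M,N}=\frac1M\sum_i\delta_{q^i}\in\mathcal P(\mathcal Q^{\mathbb N}).
\]
Since agents move independently, every strategy profile satisfies
\begin{equation}\label{eq:lln}
\E\|\nu^i_0-\mu_0\|_1\le\sqrt{|\X|/N},\qquad
\E\|\nu^i_{n+1}-G(q^i_n,\bar\mu_n)\|_1\le\sqrt{|\X|/N}.
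\end{equation}

\subsection{MFCG Definition}

A \emph{plan against the flow $\mu$} is a sequence $q\in\mathcal Q^{\mathbb N}$ such that $q_0^{\X}$ is the initial law and $q^{\X}_{n+1}=G(q_n,\mu_n)$. A sequence of policies $\pi=(\pi_n)$ generates a plan $q^{\pi,\mu}$ through $q_n=q_n^{\X}\otimes\pi_n$. Every plan arises in this way, and $q^{\pi,\mu}$ is continuous in $(\pi,\mu)$. We call $q$ \emph{consistent} if it is a plan against its own flow $(q^{\X}_n)_n$.

\begin{definition}\label{def:mfcg}
An \emph{MFCG solution} is a consistent plan $q$, with flow $\mu$, that minimizes $J(\cdot,\mu)$ over all plans against $\mu$.
\end{definition}

This is the time-dependent formulation of \cite[Remark 2.1]{andrea22}, which is the one that corresponds to the discounted finite game. The asymptotic formulation of \cite{source} replaces the two flows by their long-time limits. The two give the same policy in the numerical example of Section~\ref{sec:example}.

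In the finite game, groups may split between several optimal plans, and they may use the fluctuations of $\bar\mu$ as a common coin. As in \cite{Lacker20}, the limit must allow for this. For $m\in\mathcal P(\mathcal Q^{\mathbb N})$, let $m_{[n]}$ be the law of $(q_0,\dots,q_n)$ under $m$. The flow of $m$ is $\mu_n=\int q_n^{\X}\,m(dq)$.

\begin{definition}\label{def:weak}
A \emph{weak MFCG solution} is a random measure $m\in\mathcal P(\mathcal Q^{\mathbb N})$, with flow $\mu$, such that:
\begin{enumerate}
\item (consistency) almost surely, $m$ is carried by plans against $\mu$;
\item (best response) $\E\int J(q,\mu)\,m(dq)\le\E J(q^{\pi,\mu},\mu)$ whenever each policy $\pi_n$ is a measurable function of $m_{[n]}$.
\end{enumerate}
\end{definition}

For a deterministic Dirac mass this is Definition~\ref{def:mfcg}. We can now state the main result.

\begin{theorem}\label{th:main}
For a sequence of sizes with $M,N\to\infty$, the following are equivalent.
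\begin{enumerate}
\item[(i)] $\log N/\log M\to0$.
\item[(ii)] In every model satisfying Assumption~\ref{as:main}, every limit point of approximate equilibria is a weak MFCG solution.
\item[(iii)] In every model satisfying Assumption~\ref{as:main}, every limit point of exact Nash equilibria is a weak MFCG solution.
\end{enumerate}
\end{theorem}

Theorem~\ref{th:limit} shows that (i) implies (ii), and (ii) clearly implies (iii). If (i) fails, then $M\le N^\kappa$ along a subsequence for some $\kappa\ge1$, and Theorem~\ref{th:exact} shows that (iii) fails.

\section{Influence of a Single Group}\label{sec:influence}

We couple the games with and without a deviation so that the global distribution is exactly the same in both. The discrepancy is hidden in the noise of a few other groups. Those groups may react to their modified noise, and their reaction is hidden in turn. The point is to count how many groups are needed.

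\subsection{Two Coupling Lemmas}

We write $\dtv$ for the total variation distance between the laws of two random variables.

\begin{lemma}\label{lem:flip}
Let $\xi_1,\dots,\xi_r$ be independent with finite ranges. Let $S_i=s_i(\xi_i)\in\mathbb Z^{\X}$, $v\in\mathbb Z^{\X}$ and $\beta\in(0,1)$. Suppose $\dtv(S_i,S_i+v)\le1-\beta$ for all $i$. Then $\xi$ can be coupled with a vector $\xi'$ of the same law so that, with probability at least $1-(\beta r)^{-1/2}$, the two vectors differ in at most one coordinate and $\sum_is_i(\xi'_i)=\sum_is_i(\xi_i)+v$.
\end{lemma}

\begin{proof}
The weights $\min\{\PP(S_i=s),\PP(S_i=s+v)\}$ have total mass at least $\beta$. Draw $s$ proportionally to them. Then draw $\xi_i^0$ and $\xi_i^1$ from the law of $\xi_i$ given $S_i=s$ and given $S_i=s+v$, respectively. The law of $\xi_i$ dominates $\beta$ times the law of $\xi^0_i$, and also $\beta$ times the law of $\xi^1_i$. So $\xi_i$ can be generated as follows. With probability $\beta$ the index $i$ is \emph{active}, and a fair coin chooses between $\xi_i^0$ and $\xi_i^1$. Otherwise $\xi_i$ is drawn from a residual law.

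Condition on everything except the coins, and let $K$ be the number of active indices. The number $b$ of coins equal to one is binomial with parameters $(K,1/2)$. By unimodality,
\[
\dtv(b,b+1)=\max_j\PP(b=j)\le(K+1)^{-1/2}.
\]
Couple $b$ with a copy $b'$ so that $b'=b+1$ outside an event of this probability. Order the active indices uniformly at random. Set the first $b$ coins to one to obtain $\xi$, and the first $b'$ to obtain $\xi'$. Both vectors have the right law, and the conclusion holds when $b'=b+1$. Finally, $K$ is binomial with parameters $(r,\beta)$, so $\E(K+1)^{-1/2}\le(\E(K+1)^{-1})^{1/2}\le(\beta r)^{-1/2}$.
\end{proof}

From now on, let $\Lambda=4\sqrt N/c$.

\begin{lemma}\label{lem:absorb}
Consider $r$ groups of $N$ agents with independent states, each agent being in each state with probability at least $c$. Let $I\ge1$, and let $\Delta\in\mathbb Z^{\X}$ have zero sum and $\|\Delta\|_1\le2NI$. Two copies of this configuration can be coupled so that, with probability at least $1-(\Lambda-1)I/\sqrt{cr}$, they differ in at most $(\Lambda-1)I$ groups and their total count vectors differ by $\Delta$.
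\end{lemma}

\begin{proof}
Let $v=\bd(x)-\bd(x')$ with $x\ne x'$. The state $X$ of one agent satisfies $\dtv(\bd(X),\bd(X)+v)\le1-c$. Adding independent variables does not increase this distance. Together with Lemma~\ref{lem:flip}, applied to the agents of one group, this shows that the count vector $S$ of a group satisfies
\[
\dtv(S,S+v)\le\min\{1-c,(cN)^{-1/2}\}.
\]
Let $l_*=\max\{1,\lfloor\sqrt{cN}/2\rfloor\}\ge\sqrt{cN}/4$. By the triangle inequality and $c\le1/2$, we get $\dtv(S,S+lv)\le1-c$ for $1\le l\le l_*$. Now apply Lemma~\ref{lem:flip} to the groups. It shifts the total count by $lv$ and changes at most one group, with failure probability at most $(cr)^{-1/2}$.

By matching positive and negative entries, write $\Delta$ as a sum of at most $|\X|-1$ positive integer multiples of such vectors $v$, with multiplicities adding up to $\|\Delta\|_1/2\le NI$. Cut these into pieces $lv$ with $l\le l_*$. The number of pieces is at most
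\[
NI/l_*+|\X|-1\le\big(4\sqrt{N/c}+1/c-1\big)I\le(\Lambda-1)I,
\]
because $4\sqrt c+1\le4$. Composing the couplings for the pieces gives the result.
\end{proof}

\subsection{The Influence Bound}

Fix a strategy profile, with global flow $\bar\mu$, a group $i$, and another strategy $\sigma'$ for this group. Let $q'$ and $\bar\mu'$ be the state-action distributions of group $i$ and the global flow when group $i$ switches to $\sigma'$.

We compare this with a \emph{shadow group} added to the original game. It has $N$ agents, starts from the initial states of group $i$, and uses $\sigma'$. It observes $\bar\mu$, and its transitions use $\bar\mu$ and its own local distribution. It has independent noise and is not counted in $\bar\mu$. Let $\tilde q$ be its sequence of state-action distributions. The shadow group takes the global distribution as given, as a group does in the MFCG.

\begin{theorem}\label{th:influence}
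Suppose Assumption~\ref{as:main} holds. For $M,N,k\ge1$, let
\[
\eta_k=\sqrt{\frac2c}\,\Big(\frac4c\Big)^k\sqrt{\frac{N^k}{M}} .
\]
For every profile and every $\sigma'$, the two games can be coupled so that, with probability at least $1-\eta_k$,
\[
\bar\mu'_n=\bar\mu_n\ \text{ and }\ q'_n=\tilde q_n\ \text{ for all }n\le k,
\qquad\|\bar\mu'_{k+1}-\bar\mu_{k+1}\|_1\le\eta_k .
\]
\end{theorem}

\begin{proof}
We have $\eta_k=\Lambda^k\sqrt{2/(cM)}$. We may assume $\eta_k<1$, so that $\Lambda^k\le M/2$. We construct increasing random sets of groups $\mathcal I_n\ni i$. Unless the coupling has failed, the following will hold at time $n$:
\begin{itemize}
\item the global distributions up to time $n$ agree, and $|\mathcal I_n|\le\Lambda^n$;
\item each group outside $\mathcal I_n$ has the same history in both games;
\item the deviating group has the same history as the shadow group.
\end{itemize}
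At time $0$, use the same initial states and take $\mathcal I_0=\{i\}$.

Suppose the properties hold at time $n<k$. Give the groups outside $\mathcal I_n$ the same actions in both games. Give the deviating group and the shadow group the same actions and next states. Draw the remaining actions and next states of the groups in $\mathcal I_n$ independently. The total counts of $\mathcal I_n$ at time $n+1$ in the two games then differ by a vector with zero sum and norm at most $2N\Lambda^n$.

The next states of the groups outside $\mathcal I_n$ have the same product law in both games, and there are at least $M/2$ such groups. Couple them by Lemma~\ref{lem:absorb}, with $I=\Lambda^n$, so as to cancel that difference. Both marginals of this coupling equal the product law, whatever the difference is. Hence each game keeps its correct transition law. Add the groups whose states now differ to $\mathcal I_n$ to form $\mathcal I_{n+1}$. The three properties hold at time $n+1$, except with probability at most $(\Lambda-1)\Lambda^n\sqrt{2/(cM)}$. After a failure, continue the games independently.

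These probabilities, summed over $n<k$, are at most $\eta_k$. At time $k$, give the deviating and shadow groups the same actions, and give the groups outside $\mathcal I_k$ the same actions and next states. Then $\|\bar\mu'_{k+1}-\bar\mu_{k+1}\|_1\le2\Lambda^k/M\le\eta_k$.
\end{proof}

In particular, in any $\varepsilon$-Nash equilibrium, for every $i$, $\sigma'$ and $k$,
\begin{equation}\label{eq:regret}
J^i\le\E J(\tilde q,\bar\mu)+\varepsilon+\frac{2\|f\|_\infty}{1-\gamma}\big(\eta_k+\gamma^{k+1}\big).
\end{equation}

\section{Convergence: Groups of Subpolynomial Size}\label{sec:conv}

\begin{theorem}\label{th:limit}
Suppose Assumption~\ref{as:main} holds and $\log N/\log M\to0$. Then every limit point of approximate equilibria is a weak MFCG solution.
\end{theorem}

\begin{proof}
Let $m^{M,N}\to m$ in law, and let $\mu$ be the flow of $m$. The flow of $m^{M,N}$ is $\bar\mu$. The quantity $\int\|q^{\X}_{n+1}-G(q_n,\mu_n)\|_1\,m(dq)$ is continuous in $m$, so by \eqref{eq:lln} its expectation is zero. The initial condition is handled in the same way. This proves consistency. Similarly,
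\begin{equation}\label{eq:costlimit}
\frac1M\sum_iJ^i\longrightarrow\E\int J(q,\mu)\,m(dq).
\end{equation}

Next we show that a group can estimate $m^{M,N}_{[n]}$ from what it observes. Let $y$ be a possible value of $(\bar\mu_0,\dots,\bar\mu_n)$. Let $P^i_y$ be the law of the states and actions of group $i$ up to time $n$ when $y$ replaces the global distributions, both in its strategy and in its transitions. Multiplying the conditional probabilities along a trajectory shows that the law of the game agrees with $\bigotimes_iP^i_y$ on the event $\{(\bar\mu_0,\dots,\bar\mu_n)=y\}$.

Let $\hat m_n(y)$ be the average over $i$ of the laws of $(q^i_0,\dots,q^i_n)$ under $P^i_y$, and write $\hat m_n=\hat m_n(\bar\mu_0,\dots,\bar\mu_n)$. Let $\varphi:\mathcal Q^{n+1}\to[0,1]$ be continuous and $t>0$. Hoeffding's inequality under each product law, summed over $y$, gives
\[
\PP\Big(\Big|\int\varphi\,dm^{M,N}_{[n]}-\int\varphi\,d\hat m_n\Big|>t\Big)
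\le2(MN+1)^{(n+1)|\X|}e^{-2Mt^2}.
\]
This tends to zero, since $N\le M$ eventually. Hence $(\bar\mu,(\hat m_n)_n)$ converges in law to $(\mu,(m_{[n]})_n)$.

Now let $\pi_n=\phi_n(m_{[n]})$, and assume first that the maps $\phi_n$ are continuous. Choose a group $i$ with the largest cost. Let $\sigma'$ be the strategy in which its agents draw their actions independently from the policy $\hat\pi_n=\phi_n(\hat m_n)$. By the law of large numbers and induction on $n$, the shadow group satisfies $\tilde q_n-q_n^{\hat\pi,\bar\mu}\to0$ in probability. Therefore $\E J(\tilde q,\bar\mu)\to\E J(q^{\pi,\mu},\mu)$.

The growth condition gives $\eta_k\to0$ for each fixed $k$. We pass to the limit in \eqref{eq:regret}, use \eqref{eq:costlimit}, and then let $k\to\infty$. This yields
\[
\E\int J(q,\mu)\,m(dq)\le\E J(q^{\pi,\mu},\mu).
\]
Policies form a compact convex subset of a Euclidean space. So each measurable $\phi_n$ is an almost sure limit of continuous maps, for the law of $m_{[n]}$. The inequality extends by dominated convergence.
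\end{proof}

Under the monotonicity condition of \cite{LL07}, imposed on the global interaction only, the limit flow is unique and deterministic.

\begin{assumption}\label{as:mono}
The kernel $p$ does not depend on $\mu$, and $f=f_0(x,a,\nu)+g(x,\mu)$, where
\[
\Gamma(\mu,\mu'):=\sum_x\big(g(x,\mu)-g(x,\mu')\big)\big(\mu(x)-\mu'(x)\big)>0\quad\text{for }\mu\ne\mu'.
\]
\end{assumption}

\begin{corollary}\label{cor:mono}
Suppose Assumptions~\ref{as:main} and~\ref{as:mono} hold. Then all weak solutions have the same deterministic flow $\mu^*$. If $\log N/\log M\to0$, any approximate equilibria satisfy $\bar\mu_n\to\mu^*_n$ in probability for every $n$.
\end{corollary}

\begin{proof}
Take two weak solutions $m,m'$, realized independently, with flows $\mu,\mu'$. The set of plans does not depend on the flow. So we may test the best response property of $m$ against any deterministic plan, and average over plans drawn from $m'$. Exchanging the roles and adding, the terms in $f_0$ cancel, and we obtain $\E\sum_n\gamma^n\Gamma(\mu_n,\mu'_n)\le0$. Thus $\mu=\mu'$ almost surely. Being independent, both are deterministic. The last claim follows from Theorem~\ref{th:limit} and compactness.
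\end{proof}

\section{Non-convergence: Groups of Polynomial Size}\label{sec:nonconv}

\subsection{Approximate Equilibria}

To send reports, the groups only need their actions to have some effect.

\begin{assumption}\label{as:act}
For every $\mu\in\mathcal P(\X)$ there are $x,a,a'$ with $p(\cdot|x,a,\mu,\mu)\ne p(\cdot|x,a',\mu,\mu)$.
\end{assumption}

The next theorem says that the groups can hold one another to a prescribed value of a linear statistic $\ell\cdot\nu^i_1$, although none of them observes it for the others. The plan $q$ is the agreement, and $\hat q$ contains a punishment that starts at time $k$.

\begin{theorem}\label{th:enforce}
Suppose Assumptions~\ref{as:main} and~\ref{as:act} hold, and $\limsup\log M/\log N<k$ for an integer $k\ge2$. Let $q,\hat q$ be consistent plans, with flows $\mu,\hat\mu$, such that $q_n=\hat q_n$ for $n<k$. Let $\ell\in[0,1]^{\X}$, and assume:
\begin{enumerate}
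\item[(a)] $J(q',\mu)\ge J(q,\mu)$ for every plan $q'$ against $\mu$ with $\ell\cdot(q'_1)^{\X}=\ell\cdot\mu_1$;
\item[(b)] $J(q',\hat\mu)\ge J(q,\mu)$ for every plan $q'$ against $\hat\mu$.
\end{enumerate}
Then there are symmetric approximate equilibria with $m^{M,N}\to\delta_q$ in probability.
\end{theorem}

\begin{proof}
\emph{Step 1: the strategy.} Choose $\tau,\alpha>0$ such that $M\le N^\tau$ eventually and $\tau+4k\alpha<k$. Set
\[
\lambda=N^{1/2-2\alpha},\qquad B=N^{1/2+\alpha},\qquad t_0=N^{-\alpha}+M^{-1},\qquad t_n=\sqrt{t_{n-1}}.
\]
Then $\lambda\to\infty$, and for each $n$ we have $t_n\to0$ and $t_{n-1}=o(t_n)$.

Let $(\pi_n)$ and $(\hat\pi_n)$ generate $q$ and $\hat q$. For $1\le n<k$, the measure $\mu_n$ has full support. By Assumption~\ref{as:act}, there are a policy $\pi^\circ_n$ and a state $z_n$ with
\[
d_n:=G(\mu_n\otimes\pi_n^\circ,\mu_n)(z_n)-\mu_{n+1}(z_n)\ne0.
\]
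Put $b_n=\mu_{n+1}(z_n)+t_nd_n$, which lies in $[0,1]$ for large sizes. Attach to each group the \emph{balance}
\begin{equation}\label{eq:balance}
Z^i_1=N\,\ell\cdot(\nu^i_1-\mu_1),\qquad
Z^i_{n+1}=\lambda Z^i_n+N\big(\nu^i_{n+1}(z_n)-b_n\big),\quad1\le n<k.
\end{equation}
The recursion is affine, so $Z_k=\sum_iZ^i_k$ is a function of $\bar\mu_1,\dots,\bar\mu_k$. We say that the \emph{alarm} sounds if $|Z_k|>2B\sqrt M$.

The agents of group $i$ draw their actions independently from the following policies.
\begin{itemize}
\item At time $0$ they use $\pi_0$.
\item At time $1\le n<k$ they use $(1-t)\pi_n+t\pi^\circ_n$, where $t\in[0,2t_n]$ makes the conditional mean of $Z^i_{n+1}$ equal to zero. This mean depends only on $t$, $Z^i_n$, $\nu^i_n$ and $\bar\mu_n$. If there is no such $t$, they take $t=0$.
\item At time $n\ge k$ they use $\hat\pi_n$ if the alarm has sounded, and $\pi_n$ otherwise.
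\end{itemize}

\emph{Step 2: the groups that follow it.} Let $\mathcal H$ be the set of groups using this strategy. We assume it contains all groups except possibly group $1$. The estimates below are uniform in the strategy of group $1$.

Let $\xi^i_0=\nu^i_0-\mu_0$. For $n\ge1$, let $\xi^i_n$ be $\nu^i_n$ minus its conditional mean given the history up to the states at time $n-1$. Let $\mathcal G$ be the event that $\|\xi^i_n\|_1\le N^{(\alpha-1)/2}$ for all groups when $n=0$, and for all $i\in\mathcal H$ when $1\le n\le k$. By Hoeffding's inequality and $M\le N^\tau$, we have $\PP(\mathcal G)\to1$.

We claim that on $\mathcal G$, for large sizes,
\begin{equation}\label{eq:induct}
|Z^i_n|\le B,\qquad\|\nu^i_n-\mu_n\|_1=O(t_{n-1}),\qquad i\in\mathcal H,\ 1\le n\le k.
\end{equation}
For $n=1$, the Lipschitz property gives $\|\nu^i_1-\mu_1\|_1=O(N^{(\alpha-1)/2})$, which suffices. Suppose \eqref{eq:induct} holds at some $n<k$. Since group $1$ has weight $1/M$, we get $\|\bar\mu_n-\mu_n\|_1=O(t_{n-1})$. Also $\lambda B/N=N^{-\alpha}\le t_{n-1}$. The conditional mean of $Z^i_{n+1}/N$ is therefore
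\[
(t-t_n)d_n+O(t_{n-1}).
\]
It is continuous in $t$ and changes sign on $[0,2t_n]$, so the required $t$ exists. Then $Z^i_{n+1}=N\xi^i_{n+1}(z_n)$, and \eqref{eq:induct} follows at $n+1$.

On $\mathcal G$ we thus have $\sum_{i\in\mathcal H}Z^i_k=N\sum_{i\in\mathcal H}\xi^i_k(z_{k-1})$. The right side has mean zero and variance at most $MN$. Hence
\begin{equation}\label{eq:honest}
\PP\Big(\Big|\sum_{i\in\mathcal H}Z^i_k\Big|\le B\sqrt M\Big)\to1.
\end{equation}
By \eqref{eq:induct} and the law of large numbers, $\bar\mu$ is asymptotically equal, in probability, to $\hat\mu$ if the alarm sounds and to $\mu$ if it does not. If all groups follow the strategy, \eqref{eq:honest} shows that the alarm has vanishing probability. Then $m^{M,N}\to\delta_q$, and each cost tends to $J(q,\mu)$.

\emph{Step 3: a deviating group.} Let group $1$ use any sequence of strategies. By \eqref{eq:balance},
\[
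|Z^1_k-\lambda^{k-1}Z^1_1|\le N\sum_{j=0}^{k-2}\lambda^j\le2N\lambda^{k-2}.
\]
If the event in \eqref{eq:honest} holds and there is no alarm, then $|Z^1_k|\le3B\sqrt M$. In that case
\begin{equation}\label{eq:detect}
|\ell\cdot(\nu^1_1-\mu_1)|\le\frac2\lambda+\frac{3B\sqrt M}{N\lambda^{k-1}}
\le\frac2\lambda+3N^{(\tau-k)/2+(2k-1)\alpha}\longrightarrow0.
\end{equation}
Take any subsequential limit in law of $q^1$, $\bar\mu$ and the indicator of the alarm. By \eqref{eq:lln}, the limit of $q^1$ is a plan against the limit flow. Without the alarm, that flow is $\mu$, and the constraint in (a) holds by \eqref{eq:detect}. With the alarm, the flow is $\hat\mu$. In both cases the limit cost is at least $J(q,\mu)$. So $\liminf J^1\ge J(q,\mu)$ for every sequence of deviations, and the profiles are approximate equilibria.
\end{proof}

\begin{remark}
The estimates \eqref{eq:honest} and \eqref{eq:detect} do not use (a) or (b). A group that misses $\ell\cdot\mu_1$ by a fixed amount raises the probability of the alarm from $o(1)$ to $1-o(1)$. Hence, for each $k\ge2$, the power $N^k$ in Theorem~\ref{th:influence} cannot be replaced by a smaller one.
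\end{remark}

Convexity and monotonicity do not prevent this. Let $V(\mu)$ be the minimum of $J(\cdot,\mu)$ over plans against $\mu$.

\begin{corollary}\label{cor:fail}
Suppose Assumptions~\ref{as:main}, \ref{as:mono} and~\ref{as:act} hold. Suppose also that $p$ depends on neither distribution, $F$ is convex in $q$, and $\mu_0$ has full support. Then there is an MFCG solution $q^*$, with flow $\mu^*$. Let $k\ge2$, and assume that some plan $\hat q$ agrees with $q^*$ before time $k$ and has a flow $\hat\mu$ with $V(\hat\mu)>V(\mu^*)$. If $\limsup\log M/\log N<k$, there are approximate equilibria whose global flow converges to a deterministic flow different from $\mu^*$.
\end{corollary}

\begin{proof}
The plans form a compact convex set that does not depend on the flow, and all plans are consistent. The Kakutani--Fan--Glicksberg theorem gives $q^*$.

By Assumption~\ref{as:act}, there are a plan $q^\circ$ and a state $z$ with $(q^\circ_1)^{\X}(z)\ne\mu_1^*(z)$. For $t\in(0,1]$, let $\mathcal K_t$ be the compact convex set of plans that put the same mass on $z$ at time $1$ as $(1-t)q^*+tq^\circ$. The same fixed point theorem gives $q^t\in\mathcal K_t$, with flow $\mu^t\ne\mu^*$, that minimizes $J(\cdot,\mu^t)$ on $\mathcal K_t$. This is condition (a) with $\ell=\bd(z)$.

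Comparing with $(1-t)q^*+tq^\circ$ gives $J(q^t,\mu^t)\le J(q^*,\mu^t)+o(1)$ as $t\to0$. Adding $J(q^*,\mu^*)\le J(q^t,\mu^*)$ yields $\sum_n\gamma^n\Gamma(\mu^t_n,\mu_n^*)\to0$. Hence $\mu^t\to\mu^*$ and $\limsup J(q^t,\mu^t)\le V(\mu^*)$.

Let $\hat q^t$ follow $q^t$ before time $k$, and use the policies of $\hat q$ afterwards. Its flow tends to $\hat\mu$, and $V$ is continuous. So condition (b) holds for small $t$, and Theorem~\ref{th:enforce} applies.
\end{proof}

\subsection{Exact Equilibria}

The equilibria above tolerate small gains from deviating, and their punishments need not be credible. We now show that non-convergence does not depend on this.

Let $\X=\A=\{0,1\}^2$. The first bit is called \emph{effort} and the second the \emph{flag}. The next state is the action, with each bit flipped independently with probability $1/4$. The initial law is arbitrary. Let
\begin{equation}\label{eq:four}
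w(\mu)=2\mu(\{1\}\times\{0,1\})-\tfrac12,\qquad h(u)=u(3-2u),\qquad
f(x,a,\mu,\nu)=h(w(\nu))-2w(\mu).
\end{equation}
Assumption~\ref{as:main} holds with $c=1/16$. Effort is costly for a group and benefits everyone, and the flag does not enter the cost. We will use that $h(1)=1$, that $h(u)\ge u$ on $[0,1]$, and that $h(u)\ge1$ on $[1/2,1]$.

If a plan has a fraction $u$ of agents choosing effort at time $n$, then $w(q^{\X}_{n+1})=u$. Since $h(0)=0<h(u)$ for $u\in(0,1]$, no effort is ever made in a weak MFCG solution.

\begin{theorem}\label{th:exact}
Let $\kappa\ge1$, $k=\lceil2\kappa\rceil+1$ and $K=k+4$. Consider the model \eqref{eq:four} with $\gamma^K>2/3$, and let $M,N\to\infty$ with $M\le N^\kappa$. For all large sizes the game has an exact Nash equilibrium in pure strategies with the following property. At each of the times $0,K,2K,\dots$, all agents choose effort with probability tending to one. No limit point of these equilibria is a weak MFCG solution.
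\end{theorem}

The equilibrium repeats a finite game of $K$ rounds, which we call the \emph{cycle game}. Round $1$ concerns the effort bit, and rounds $2,\dots,K$ concern the flag. In round $j$, group $i$ chooses the number $r^i_j\in\{0,\dots,N\}$ of its agents that set the bit to one. It then observes the number $S^i_j$ of its agents whose bit is one after the flips, and the total $Y_j=\sum_iS^i_j$. Write $u^i=r^i_1/N$ and $\bar u=\frac1M\sum_iu^i$. Given a test $\Psi=\Psi(Y_1,\dots,Y_K)\in\{0,1\}$ and a penalty $\omega$, group $i$ minimizes
\begin{equation}\label{eq:loss}
\E\big[h(u^i)-2\bar u+\omega\Psi\big].
\end{equation}

\begin{lemma}\label{lem:cycle}
In the setting of Theorem~\ref{th:exact}, for all large sizes there are a test $\Psi$ and a pure profile that is a Nash equilibrium of the cycle game for every $\omega\ge2$. In this profile $u^i=1$ for all $i$, and $\E\Psi\to0$.
\end{lemma}

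\begin{proof}
The proof is given in Appendix~\ref{app}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exact}]
Let $u^i_n$ be the fraction of group $i$ choosing effort at time $n$, and $\bar u_n$ the average over groups. Given the actions, $w(\nu^i_{n+1})$ has mean $u^i_n$ and variance $3/(4N)$. Since $h$ is quadratic, $J^i$ equals
\[
\E\sum_{n\ge0}\gamma^n\big(h(u^i_n)-2\bar u_n\big)
\]
up to a factor $\gamma$ and an additive constant. We work with this cost.

Divide time into cycles of length $K$. The groups play the profile of Lemma~\ref{lem:cycle} in each cycle, with the unused bit of the action set to zero. After the first cycle with $\Psi=1$, they set all bits to zero forever. The cost from then on is $0$. This is optimal, because $h(u)\ge2u/M$ for $M\ge2$. Before then, the cost from the start of a cycle is $-v$, where
\[
v=\frac1{1-\gamma^K(1-\E\Psi)} .
\]

Consider a group that deviates in one cycle only. Its unused bits do not affect the other groups. Its flags in round $1$ are therefore irrelevant, and effort in later rounds only adds to its cost.

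The group observes more than in the cycle game, namely its individual agents and the joint counts of the two bits. The unused bits of the other groups are independent Bernoulli$(1/4)$ variables, independent of everything else. So the group could simulate these extra observations from its own choices, $S^i_j$ and $Y_j$. Observations from earlier cycles are also useless, since the other groups ignore them and transitions do not depend on the state. The deviation thus amounts to a randomized strategy in the cycle game, and costs at least
\[
\E\big[h(u^i)-2\bar u-\gamma^Kv(1-\Psi)\big].
\]
Up to a constant, this is \eqref{eq:loss} with $\omega=\gamma^Kv\to\gamma^K/(1-\gamma^K)>2$. By Lemma~\ref{lem:cycle}, the deviation is not profitable. Backward induction excludes deviations in finitely many cycles, and discounting excludes all others.

The probability that cooperation stops within $n$ cycles is at most $n\,\E\Psi\to0$. Finally, every limit point has $w(\mu_1)=1$, whereas weak solutions have $w(\mu_1)=0$.
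\end{proof}

\section{Illustration}\label{sec:example}

\subsection{The Model}

We take the example of \cite[Section 5]{source}. The state space is $\{0,1\}$. An agent chooses to stay or to move, and reaches the intended state with probability $1-\theta$, where $0<\theta<1/2$. The cost is $f=x+c_g\mu(0)+c_l\nu(0)$. We assume $c_g>0$ and $c_l>1$. Assumptions~\ref{as:main} and~\ref{as:act} hold, and
\[
F(q,\mu)=1+(c_l-1)\,q^{\X}(0)+c_g\,\mu(0).
\]
A plan can give the masses $q^{\X}_n(0)$, $n\ge1$, arbitrary values in $[\theta,1-\theta]$. So in the MFCG solution, and in every weak solution, all agents aim at state $1$ and $\mu_n(0)=\theta$ for $n\ge1$. This is the policy learned in the experiments of \cite{source}. Let $J^*$ be its cost.

Adding a congestion term $\beta\mu(x)$ to $f$, with $0<\beta<\min\{c_g,c_l-1\}$, keeps $F$ strictly increasing in $q^{\X}(0)$ and $\mu(0)$. This gives a strictly monotone model to which Corollary~\ref{cor:fail} applies for every $k\ge2$. Without that term we can say more.

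\subsection{Limits of Equilibria}

\begin{theorem}\label{th:stairs}
In this model, suppose $\log M/\log N\to\tau\in(k-1,k)$ for an integer $k\ge2$, and $c_g\gamma^k\le(c_l-1)(1-\gamma)$. Let
\[
s^{(k)}=\frac{c_g(1-2\theta)\gamma^k}{(c_l-1)(1-\gamma)} .
\]
Over all approximate equilibria, the set of limit values of $\E\bar\mu_1(0)$ is $[\theta,\theta+s^{(k)}]$. The set of limit values of the average cost $\frac1M\sum_iJ^i$ is
\[
\big[J^*,\ J^*+\gamma(c_g+c_l-1)s^{(k)}\big].
\]
\end{theorem}

\begin{proof}
For $n\ge1$, let $s^i_n=\E\nu^i_n(0)-\theta\in[0,1-2\theta]$, and let $s_n$ be the average over $i$. The average cost is
\[
J^*+(c_g+c_l-1)\sum_{n\ge1}\gamma^ns_n.
\]
Let group $i$ deviate by always aiming at state $1$. Since $\tau>k-1$, we have $\eta_{k-1}\to0$. By Theorem~\ref{th:influence} with $k-1$ in place of $k$, the deviation changes $\E\bar\mu_n(0)$ by $o(1)$ for $n\le k$. For $n>k$ it raises it by at most $1-2\theta$. The equilibrium condition gives, uniformly in $i$,
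\[
(c_l-1)\sum_{n\ge1}\gamma^ns^i_n\le c_g(1-2\theta)\frac{\gamma^{k+1}}{1-\gamma}+o(1).
\]
Hence $\sum_{n\ge1}\gamma^ns_n\le\gamma s^{(k)}+o(1)$, and all limit values lie in the stated intervals.

Conversely, let $0\le s\le s^{(k)}$, and note that $s^{(k)}\le1-2\theta$. Let $q$ be a plan with $\mu_1(0)=\theta+s$ and $\mu_n(0)=\theta$ for $n\ge2$. Let $\hat q$ agree with $q$ before time $k$, and aim at state $0$ from time $k$ on. Condition (a) of Theorem~\ref{th:enforce} holds with $\ell=\bd(0)$. Moreover,
\[
V(\hat\mu)-J(q,\mu)=c_g(1-2\theta)\frac{\gamma^{k+1}}{1-\gamma}-\gamma(c_l-1)s\ge0,
\]
which is condition (b). So $q$ is a limit of approximate equilibria, and its cost is $J^*+\gamma(c_g+c_l-1)s$.
\end{proof}

\subsection{Numerical Values}

The experiments of \cite{source} use $\theta=0.1$, $c_g=c_l=5$ and $\gamma=0.5$. The condition of Theorem~\ref{th:stairs} then holds for all $k\ge2$. We get $s^{(k)}=2^{1-k}$, and the largest excess cost is $9\cdot2^{-k}$. The last row of the table follows from Theorem~\ref{th:limit}.

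\begin{center}
\begin{tabular}{|c||c|c|}
\hline
$\lim\log M/\log N$ & Limits of $\E\bar\mu_1(0)$ & Limits of the average cost minus $J^*$\\
\hline
in $(1,2)$ & $[0.1,\,0.6]$ & $[0,\,2.25]$\\
in $(2,3)$ & $[0.1,\,0.35]$ & $[0,\,1.125]$\\
in $(3,4)$ & $[0.1,\,0.225]$ & $[0,\,0.5625]$\\
$\infty$ & $\{0.1\}$ & $\{0\}$\\
\hline
\end{tabular}
\end{center}

We have not determined the limit set at integer values of $\tau$. We also leave open whether a weaker growth condition suffices for strategies without memory, or for exact equilibria in strictly convex models.

\appendix
\section{Proof of Lemma~\ref{lem:cycle}}\label{app}

All statements below are for large sizes. Constants may depend on $\kappa$, but not on strategies or histories.

\paragraph{Balances.}
Let $\lambda=2\lceil N^{1/4}\rceil$, $B=N^{2/3}$ and $L=N^{1/12}\sqrt{MN}$. The noise of group $i$ in round $j$ is
\[
W^i_j=2S^i_j-N/2-r^i_j .
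\]
Given the past and the choices, these variables are independent across groups, with mean zero and variance $3N/4$. For $j\le k$, define the \emph{honest choice} $\hat r^i_j$ and the balance $Z^i_j$ by
\[
\hat r^i_1=N,\qquad\hat r^i_j=\lfloor N/2\rfloor-\lambda Z^i_{j-1}\quad(j\ge2),\qquad Z^i_j=2S^i_j-N/2-\hat r^i_j .
\]
Balances lie in $\frac12\mathbb Z$ and $\lambda$ is even, so $D^i_j=r^i_j-\hat r^i_j$ is an integer. We have
\begin{equation}\label{eq:ZD}
Z^i_j=D^i_j+W^i_j,\qquad|Z^i_j-\lambda Z^i_{j-1}|\le2N\quad(j\ge2).
\end{equation}
The sum $Z_j=\sum_iZ^i_j$ is a function of $Y_1,\dots,Y_j$. We also write $W_j=\sum_iW^i_j$, whose conditional variance is $\Sigma=3MN/4$.

Suppose group $i$ lowers $u^i$ from $1$. If $u^i\ge1/2$, the term $h(u^i)-2\bar u$ does not decrease. If $u^i<1/2$, it decreases by at most $1$. Since $\omega\ge2$, it suffices to find a test and a pure profile with full effort and $\E\Psi\to0$ such that, for pure deviations of any one group:
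\begin{enumerate}
\item[(P1)] no deviation lowers $\E\Psi$;
\item[(P2)] deviations with $u^i<1/2$ give $\E\Psi\to1$, uniformly.
\end{enumerate}

\paragraph{The case $M<N^{1/6}$.}
Take $\Psi=\mathbf 1\{Z_1<-N/4\}$, and let all groups choose full effort and zero flags. If one group chooses $u^i$, then $Z_1$ has mean $-(1-u^i)N$ and variance $\Sigma=o(N^2)$, and it is stochastically increasing in $u^i$. All the required properties follow.

From now on $M\ge N^{1/6}$, so that $B\le L$. We call a quantity \emph{negligible} if it is $O(e^{-N^{a}})$ for some fixed $a>0$. Since $M\le N^\kappa$, it remains negligible when multiplied by a power of $MN$. By Hoeffding's inequality, given the past and the choices,
\begin{equation}\label{eq:hoef}
\PP\big(\max_i|W^i_j|>B\big)\le\zeta:=2Me^{-N^{1/3}/2},\qquad\PP(|W_j|>L/4)\le2e^{-N^{1/6}/32}.
\end{equation}

\paragraph{Step 1: the test.}
Let
\[
\psi=\begin{cases}1&\text{if }\max_{j\le k}|Z_j|>L,\\[2pt]
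\dfrac1{kL^2}\sum_{j\le k}Z_j^2&\text{otherwise.}\end{cases}
\]
The last four rounds turn $\psi$ into a probability. With $R=\lceil(MN)^{1/3}\rceil$, set
\[
U=\sum_{t=1}^4(Y_{k+t}\bmod R)\,R^{-t},\qquad\Psi=\mathbf 1\{U<\psi\}.
\]
Given the past and the choices, $Y_{k+t}$ is a sum of $MN$ independent Bernoulli variables with parameters $1/4$ or $3/4$. For $1\le s<R$, its characteristic function at $2\pi s/R$ has modulus
\[
\big(1-\tfrac34\sin^2(\pi s/R)\big)^{MN/2}\le e^{-MN/R^2}.
\]
So $Y_{k+t}\bmod R$ is uniform up to a negligible error, whatever the groups do. Since $L^2\le(MN)^{7/6}$, we obtain
\begin{equation}\label{eq:dice}
\E[\Psi\mid\text{rounds }1,\dots,k]=\psi+O(R^{-4})=\psi+o(L^{-2}).
\end{equation}

\paragraph{Step 2: the profile.}
A history of group $i$ after $j<k$ rounds is \emph{regular} if $D^i_l=0$, $|Z^i_l|\le B$ and $|Z_l|\le L$ for all $l\le j$. The empty history is regular. Since $\lambda B=o(N)$, the honest choice after a regular history lies in $\{0,\dots,N\}$. A pure strategy is \emph{compliant} if it makes the honest choice after every regular history. In particular it chooses full effort.

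There are finitely many compliant profiles. We select one that minimizes $\E\Psi$. Then no group can lower $\E\Psi$ by switching to another compliant strategy. It remains to study the other deviations. We do so for group $1$, using only that the other groups are compliant.

\paragraph{Step 3: beliefs after a regular history.}
Let $H$ be a regular history of group $1$ after $j$ rounds. Let $\mathcal E_l$ be the event that $|W^i_t|\le B$ for all $i\ne1$ and $t\le l$. We claim that
\begin{equation}\label{eq:belief}
\PP(\mathcal E_k^c\mid H)\ \text{ is negligible, whatever group $1$ does after $H$.}
\end{equation}

Let $\QQ$ be the law of the first $j$ rounds of the other groups when they are shown the totals recorded in $H$. Let $\mathcal C_l$ be the event that $\sum_{i\ne1}S^i_t$ equals the value $Y_t-S^1_t$ recorded in $H$, for all $t\le l$. By Bayes' rule, the law of the other groups' histories given $H$ is $\QQ(\cdot\mid\mathcal C_j)$.

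Let $l\le j$. On $\mathcal C_{l-1}\cap\mathcal E_{l-1}$, the other groups have regular histories, so they are honest in round $l$. The event $\mathcal C_l$ then reads $\sum_{i\ne1}W^i_l=Z_l-Z^1_l$, and the right side has modulus at most $2L$. So it prescribes for $\sum_{i\ne1}S^i_l$ an integer within distance $L$ of its conditional mean.

This count is a sum of two independent binomial variables, with parameters $1/4$ and $3/4$ and with $(M-1)N$ trials in total. The one with fewer trials is within $L$ of its mean with probability at least $1/2$. The other has $n\ge(M-1)N/2$ trials, and $L=o(n)$. By Stirling's formula, it takes each integer value within $2L$ of its mean with probability at least $(n+1)^{-1}e^{-CL^2/n}$. The prescribed value therefore has probability at least $\rho=e^{-C'N^{1/6}}$. With \eqref{eq:hoef},
\[
\QQ(\mathcal C_l\cap\mathcal E_l)\ge\rho\,\QQ(\mathcal C_{l-1}\cap\mathcal E_{l-1})-\zeta .
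\]
Hence $\QQ(\mathcal C_j)\ge\rho^k-k\zeta\ge\rho^k/2$, while $\QQ(\mathcal E_j^c)\le k\zeta$. Using \eqref{eq:hoef} again for the rounds after $j$, we get $\PP(\mathcal E_k^c\mid H)\le2k\zeta\rho^{-k}+k\zeta$. This proves \eqref{eq:belief}.

\paragraph{Step 4: proof of (P1).}
Keep $H$ as above, and let $A=\sum_{l\le j}Z_l^2$. Suppose first that group $1$ is compliant after $H$. By \eqref{eq:hoef} and \eqref{eq:belief}, outside an event of negligible probability all groups are honest up to round $k$, and $Z_l=W_l\in[-L,L]$ for $j<l\le k$. With \eqref{eq:dice},
\begin{equation}\label{eq:up}
\E[\Psi\mid H]\le\frac{A+(k-j)\Sigma+o(1)}{kL^2}.
\end{equation}
For $j=0$ this gives $\E\Psi\to0$, because $\Sigma/L^2\to0$.

Now let group $1$ continue arbitrarily. On $\mathcal E_k$ we have
\[
\psi\ge\frac1{kL^2}\Big(A+\sum_{l=j+1}^k\min\{(D^1_l+W_l)^2,L^2\}\Big).
\]
Indeed, if some $|Z_l|$ exceeds $L$, then $\psi=1$ and the right side is at most $1$. Otherwise the other groups are honest throughout, so $Z_l=D^1_l+W_l$ and equality holds.

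Condition the $l$-th term of the sum on the past and the choices, and use \eqref{eq:hoef}. If $|D^1_l|\le L/2$, its mean is $\Sigma+(D^1_l)^2$ up to a negligible error. If $|D^1_l|>L/2$, its mean is at least $L^2/32\ge\Sigma+1$. Since $D^1_{j+1}$ is an integer, a dishonest choice in round $j+1$ gives
\begin{equation}\label{eq:low}
\E[\Psi\mid H]\ge\frac{A+(k-j)\Sigma+1-o(1)}{kL^2}.
\end{equation}

Take any pure strategy of group $1$. At each regular history where it is dishonest for the first time, replace its continuation by a compliant one. These histories are disjoint events, and their probabilities do not change. By \eqref{eq:up} and \eqref{eq:low}, the replacement does not increase $\E\Psi$. The new strategy is compliant, so (P1) follows from Step 2.

\paragraph{Step 5: proof of (P2).}
If $u^1<1/2$, then $Z^1_1\le-N/4$ outside an event of negligible probability. By \eqref{eq:ZD}, whatever group $1$ does next,
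\[
|Z^1_k|\ge\lambda^{k-1}N/4-4\lambda^{k-2}N\ge N^{1+\kappa/2}/8>3L,
\]
because $k-1\ge2\kappa$ and $L\le N^{7/12+\kappa/2}$. On $\mathcal E_k$, either $|Z_l|>L$ for some $l<k$, or the other groups are honest up to round $k$. In the second case $Z_k=Z^1_k+W_k-W^1_k$, and $|W_k-W^1_k|\le2L$ outside an event of negligible probability. In both cases $\psi=1$, and so $\Psi=1$. This proves (P2) and the lemma. \qed

\end{document}
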